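# Ambiguity Tubes From Snapshots: A Polynomial–Logarithmic Dichotomy for Linear Systems Under Unknown Bounded Disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract**—We determine when data from a linear stochastic system can tightly certify a state distribution that was never sampled. The data and the predicted quantity are known linear combinations of independent random vectors, whose distributions are unknown but supported on known compact sets with nonempty interior. For every such model, the optimal worst-case Wasserstein radius from $N$ independent samples either decays polynomially in $N$ or is at least of order $1/\log N$. A finite algebraic test decides which. We evaluate this test for ambiguity tubes of stable, invertible linear systems learned from independent snapshots of the state. If the initial distribution is unknown, any two snapshot times give an infinite tube of radius $O(1/\log N)$, and no unsampled time admits a better rate. If the initial state is known and the disturbance has full rank, a time $t\ge1$ attains the rate of direct sampling exactly when one can walk from $0$ to $t$, inside $[0,t]$, by adding and subtracting snapshot times. Snapshots at times 3 and 5 then predict time 7 from polynomially many samples, whereas time 4 needs exponentially many. The logarithmic barrier also applies to chance-constraint checks with obstacles of arbitrary shape.

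## I. Introduction

A motion planner that enforces chance constraints needs the distribution of the robot's state at every time step. When the disturbance distribution is unknown, this information must come from data. Data cover finitely many time steps, while the length of the plan is not known in advance. Some of the distributions on which safety depends must therefore be inferred from others.

Gracia, Ho, Laurenti and Lahijanian [1] do this with a *Wasserstein ambiguity tube*. They place confidence balls around the empirical state distributions at finitely many times, which we call *anchors*. At every other time, they reuse the center of an anchor and enlarge its radius. The tube is valid over an infinite horizon, but the enlargement does not decrease with the number of samples. Yet, for stable invertible dynamics and bounded uncertainty, two exact state distributions determine all the others. This raises the question of whether a better construction could remove the conservatism, and of how many anchors it would need.

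In this paper, we answer this question for data in the form of independent snapshots. The answer follows from a theorem about all linear models with independent, compactly supported sources. The distribution to be predicted is a convolution of several factors. Linear transformations of the data reveal certain convolutions of those same factors, which we call *patterns*. Polynomial accuracy is possible exactly when the patterns can be combined into the target. Otherwise, exponentially many samples are needed in the worst case.

Our contributions are as follows. The second to fourth concern stable, invertible dynamics.

- A dichotomy between polynomial rates and rates no better than $1/\log N$, with a finite criterion. A polynomial rate is equivalent to identifiability *without* the support bounds (Theorem 1).
- The exact rate $1/\log N$ at every unsampled time, when the initial distribution is unknown on a full-dimensional set and there are at least two anchors (Theorem 2).
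- A combinatorial description of the predictable times when the initial state is known. It covers all systems with full-rank disturbances and almost all others (Theorem 3).
- A proof that order $\log(1/\varepsilon)$ anchors are necessary for a tube of radius $\varepsilon$, with an unknown initial distribution, full-rank disturbances and polynomially many samples (Theorem 4).
- A lower bound for every sound validity checker, whether or not it uses Wasserstein balls (Theorem 5).

### A. Related Work

Besides [1], the works [2]–[5] propagate Wasserstein ambiguity sets through linear or nonlinear dynamics. They give upper bounds for particular constructions, starting from samples of the disturbance or from prior bounds on it. As noted in [5], access to disturbance samples is a comparatively strong assumption. We ask what any construction can achieve from a given type of data. Forecasting from snapshots is studied in [6] for particles with constant velocities, and identifiability of diffusions from their marginals in [7].

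The closest statistical work concerns the recovery of independent factors from linear combinations [8]–[10]. It relies on conditions such as nonvanishing characteristic functions or moment determinacy, and the rates in [10] depend on the assumed decay of the characteristic functions. Logarithmic rates are classical for deconvolution with very smooth errors [11], including in Wasserstein distance [12]. They also occur with unknown errors [13]. To our knowledge, no earlier result characterizes the linear models and targets that admit a polynomial rate under support bounds alone.

Several tools in our proofs are borrowed. Compactly supported characteristic functions give the classical counterexamples to cancellation of convolutions [14]. Changing phases on separated parts of a spectrum is a standard source of nonuniqueness in reconstruction problems [15]. Our Fourier bound on the Wasserstein distance is of the type used in [16], and the lower bound for direct sampling is known [17]. Proposition 3 is the graph argument behind the Fine–Wilf theorem [18].

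## II. Preliminaries

### A. Basic Notation

We write $\mathcal W$ for the 1-Wasserstein distance, $\mathrm{TV}$ for total variation distance, $*$ for convolution, and $M_\#P$ for the image of $P$ under a matrix $M$. The characteristic function of $P$ is $\varphi_P(\xi)=\int e^{\mathrm i\langle\xi,x\rangle}dP(x)$. We use the same notation for random vectors and densities. Coupling gives

$$|\varphi_P(\xi)-\varphi_{P'}(\xi)|\le|\xi|\,\mathcal W(P,P').\tag{1}$$

The usual rate for the empirical distribution of $N$ bounded samples in $\mathbb R^n$ is

$$r_n(N)=\begin{cases}N^{-1/2},&n=1,\\ (\log(1+N)/N)^{1/2},&n=2,\\ N^{-1/n},&n\ge3.\end{cases}$$

Positive constants $c,C$ may change between occurrences. They never depend on $N$ or on the unknown distributions. Except in Theorem 4, bounds are asserted for all sufficiently large $N$.

### B. Error Dynamics and Ambiguity Tubes

Under a fixed feedback gain, the tracking error of a linear system satisfies

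$$e_{t+1}=Ae_t+Gw_t,\qquad e_t\in\mathbb R^n,\quad w_t\in\mathbb R^d.\tag{2}$$

Here $A$ is the closed-loop matrix, and the $w_t$ are i.i.d. and independent of $e_0$. The distribution $P_t$ of $e_t$ does not depend on the motion plan [1]. If $\nu_s$ is the distribution of $\sum_{k<s}A^kGw_k$, then

$$P_{t+s}=\nu_s*A^s_\#P_t.\tag{3}$$

An *ambiguity tube* is a sequence of Wasserstein balls that contain the respective $P_t$, simultaneously, with probability at least $1-\beta$. We fix $\beta\in(0,1/2)$.

## III. Problem Formulation

Let $Q=(Q_1,\dots,Q_m)$ be a tuple of unknown *source* distributions. We call $Q$ *admissible* if each $Q_i$ is supported on a known compact set $W_i\subset\mathbb R^{d_i}$ with nonempty interior.

**Definition 1 (Linear Statistic).** A *linear statistic* is a finite sum $\sum_kL_kz_k$ of independent terms with $z_k\sim Q_{i(k)}$. The matrices $L_k$ and the labels $i(k)$ are known.

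Examples include states, projected states, noisy linear outputs and finite trajectories of a linear system, under any fixed schedule of feedback gains.

**Problem 1 (Optimal Ambiguity Radius).** Let $Y_1,\dots,Y_J$ and $Z$ be linear statistics, where the *target* $Z$ takes values in $\mathbb R^n$ and has a nonzero term. The data are $N$ copies of each $Y_j$, all independent. Determine the infimum $\varepsilon^*(N)$ of the radii $\varepsilon$ for which some estimator $\widehat P$ satisfies

$$\Pr\nolimits_Q\big[\mathcal W(\widehat P,\mathrm{Law}_Q(Z))\le\varepsilon\big]\ge1-\beta\quad\text{for every admissible }Q.$$

Our main instance is the *snapshot model*. Its data are $N$ copies of $e_\tau$ for each $\tau$ in a finite, nonempty anchor set $\mathcal T\subset\mathbb N_0$. We write $\varepsilon_t^*$ for the optimal radius with target $e_t$. For a set $I$ of times, $\varepsilon_I^*$ is the optimal common radius when the guarantee must hold simultaneously for all $t\in I$. We put $\varepsilon^*_{\rm tube}=\varepsilon^*_{\mathbb N_0}$.

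**Assumption 1.** In the snapshot model, $A$ is invertible with spectral radius $\rho_0<1$, and $G\ne0$. The disturbance distribution is an unknown source on $W\subset\mathbb R^d$.

**Remark 1 (Scope).** The construction in [1] uses only the marginal samples at each anchor, so it remains valid for independent snapshots. Our lower bounds for the snapshot model apply to every construction with this property. They do not apply to methods that pair consecutive states of one trajectory. Such data form another instance of Problem 1, treated in Section VII.

*Overview of the Approach.* Section IV gives the general dichotomy. Section V evaluates its criterion for snapshots and supplies matching bounds. Section VI treats validity checking, and Section VII works out examples. Proofs are collected in the Appendix.

## IV. Linked Targets

### A. Factors and Patterns

Group the nonzero terms of $Z$ into classes. Two terms belong to the same class if they have the same source and their matrices agree up to sign. Choose one representative $(i_f,T_f)$ of each class, for $f=1,\dots,F$. These are the *factors* of $Z$.

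**Definition 2 (Pattern).** A *pattern* is a statistic $\pi=\Phi Y_j$, for some matrix $\Phi$ with $n$ rows, in which every nonzero term has source $i_f$ and matrix $\pm T_f$ for some $f$. Let $n_f^\pm$ count the terms with each sign. The *count vectors* of $\pi$ are

$$u_\pi=n^++n^-,\qquad v_\pi=n^+-n^-.$$

The target has its own count vectors $u_*,v_*\in\mathbb Z^F$. Every entry of $u_*$ is positive.

**Definition 3 (Linked Target).** The target is *linked* if there is a finite family $\Pi$ of patterns such that

$$u_*\in\operatorname{span}_{\mathbb R}\{u_\pi:\pi\in\Pi\},\qquad v_*\in\operatorname{span}_{\mathbb Z}\{v_\pi:\pi\in\Pi\}.\tag{4}$$

It is linked *with multiplicity* $\kappa\ge1$ if $\Pi$ can be chosen with $u_\pi\le\kappa u_*$ entrywise.

This is a finite test. There are finitely many ways to assign a matrix $0$ or $\pm T_f$ to each term of $Y_j$, and each gives a linear system for $\Phi$. Every linked target has some finite multiplicity.

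**Theorem 1 (Dichotomy).** *In Problem 1, the following are equivalent.*

1. *The target is linked.*
2. *$\varepsilon^*(N)=O(N^{-c})$ for some $c>0$.*
3. *$\liminf_{N\to\infty}\varepsilon^*(N)\log N=0$.*
4. *The distributions of $Y_1,\dots,Y_J$ determine that of $Z$ when the sources range over all Borel probability distributions, with no support restriction.*

*If the target is linked with multiplicity $\kappa$, then $\varepsilon^*(N)\le Cr_n(N^{1/\kappa})$.*

In particular, no instance of Problem 1 has an intermediate rate such as $(\log N)^{-2}$ or $e^{-\sqrt{\log N}}$.

**Example 1.** Take one scalar source and the target $z_1$, so that $u_*=v_*=1$. The statistic $z_1+z_2-z_3$ has $(u,v)=(3,1)$, and its samples give radius $O(N^{-1/6})$. The nonzero patterns of $z_1+z_2+z_3$ have $v=\pm3$. Its samples therefore give radius at least $c/\log N$.

### B. Ambiguity Sets for Linked Targets

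For $a\in\mathbb C^F$, put

$$\chi_\pi(a)=\prod_fa_f^{\,n_f^+}\,\overline{a_f}^{\,n_f^-},$$

and define $\chi_*$ likewise for the target. With $a_f(\xi)=\varphi_{Q_{i_f}}(T_f^\top\xi)$, independence gives $\varphi_\pi(\xi)=\chi_\pi(a(\xi))$ and $\varphi_Z(\xi)=\chi_*(a(\xi))$.

The first condition in (4) recovers the modulus of $\varphi_Z$, and the second recovers its phase. This may require dividing by characteristic functions that vanish. However, a pattern contains only factors of the target. Wherever a denominator is small, the target is small too.

**Lemma 1 (Stable Division).** *Let $\Pi$ link the target with multiplicity $\kappa$. If $a,b\in\mathbb C^F$ have entries of modulus at most one, then*

$$|\chi_*(a)-\chi_*(b)|\le C\max_{\pi\in\Pi}|\chi_\pi(a)-\chi_\pi(b)|^{1/\kappa}.$$

It is therefore enough to find any admissible model that fits the patterns.

> **Algorithm 1: Fit a Model to the Patterns**
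>
> 1. Set $R=N^{1/(\kappa\max\{n,2\})}$, $\ h(\xi)=\mathbf 1_{\{|\xi|\le R\}}(1+|\xi|^2)^{-1}$ and $I_R=\int h$.
> 2. For each $\pi\in\Pi$, compute its empirical characteristic function $\widehat\varphi_\pi$.
> 3. For admissible $Q'$, let $D(Q')=\sum_{\pi\in\Pi}\int|\varphi_\pi^{Q'}-\widehat\varphi_\pi|^2h$.
> 4. Return an admissible $Q'$ with $D(Q')\le\inf D+I_R/N$.

**Proposition 1 (Soundness of the Fit).** *Let $\Pi$ link $Z$ with multiplicity $\kappa$. With probability at least $1-\beta$, the output of Algorithm 1 satisfies*

$$\mathcal W\big(\mathrm{Law}_{Q'}(Z),\mathrm{Law}_Q(Z)\big)\le Cr_n(N^{1/\kappa}).$$

*For finitely many such targets in $\mathbb R^n$, one fit to the union of their pattern families gives this bound simultaneously.*

The fitted sources themselves need not be accurate. Our claim concerns the number of samples, and we do not bound the cost of the minimization.

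### C. Targets That Are Not Linked

If (4) fails, the sources can carry oscillations that change the target without changing the data.

**Proposition 2 (Indistinguishable Models).** *Suppose that $Z$ is not linked. There are $\xi\ne0$ and $c_0>0$ such that, for every large $R$, there exist tuples $Q,Q'$ of source densities with the following properties.*

1. *Each $Y_j$ has the same distribution under $Q$ and $Q'$.*
2. *$|\varphi_Z^Q(R\xi)-\varphi_Z^{Q'}(R\xi)|=c_0$.*
3. *Each $Q_i$ and $Q_i'$ has mass at most $Ce^{-cR}$ outside $W_i$.*

Conditioning on the sets $W_i$ makes these models admissible. It then takes exponentially many samples in $R$ to distinguish them, while their targets are at distance at least $c/R$.

## V. Ambiguity Tubes From Snapshots

Assumption 1 holds throughout this section. In Theorems 2 and 3, constants may depend on $\mathcal T$, and those in the lower bounds may also depend on $t$.

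### A. Unknown Initial Distribution

First let $P_0$ be a second unknown source, supported on a compact set $X_0\subset\mathbb R^n$ with nonempty interior.

**Theorem 2 (Only Anchors Are Predictable).** *Suppose that $|\mathcal T|\ge2$.*

- *(a) If $t\in\mathcal T$, then $cN^{-1/\max\{n,2\}}\le\varepsilon_t^*\le Cr_n(N)$.*
- *(b) If $t\notin\mathcal T$, then $\varepsilon_t^*\ge c/\log N$.*
- *(c) The whole tube satisfies $\varepsilon^*_{\rm tube}\le C/\log N$.*

Thus the sample-independent enlargement in [1] can be replaced by a vanishing one, even with two anchors. With fixed anchors, it cannot vanish faster than $1/\log N$.

### B. Known Initial State

Now let $e_0=0$, as for a robot that starts from a calibrated dock, and let all anchors be positive.

**Definition 4 (Walkable Times).** The set $\mathcal L(\mathcal T)$ consists of the integers $t\ge1$ that can be reached from $0$ by steps $\pm\tau$, with $\tau\in\mathcal T$, without leaving $[0,t]$.

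**Theorem 3 (Predictable Times).**

- *(a) For every system, $\varepsilon^*_{\mathcal L(\mathcal T)}\le Cr_n(N)$ and $\varepsilon^*_{\rm tube}\le C/\log N$.*
- *(b) Suppose that $\operatorname{rank}G=n$ and $t\ge1$. Then $\varepsilon_t^*\ge cN^{-1/\max\{n,2\}}$. If $t\notin\mathcal L(\mathcal T)$, then $\varepsilon_t^*\ge c/\log N$.*
- *(c) Suppose that $d<n$. For Lebesgue-almost every $(A,G)$ satisfying Assumption 1, the following holds. If $d\min\mathcal T\le n$, then $\varepsilon^*_{\rm tube}\le Cr_n(N)$. Otherwise, $\varepsilon_t^*\ge c/\log N$ for every $t\ge1$ outside $\mathcal L(\mathcal T)$.*

For full-rank disturbances, the bounds match at every time, apart from a factor $\sqrt{\log N}$ at walkable times when $n=2$. Forward convolution in (3) reaches only sums of anchors. Backward steps can reach many more times.

**Proposition 3.** *If $\mathcal T$ contains coprime integers $p$ and $q$, then every $t\ge p+q-1$ is walkable.*

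For comparison, when $p,q\ge2$, the integer $pq-p-q$ is not a sum of $p$'s and $q$'s.

### C. Number and Span of the Anchors

We return to the unknown initial distribution of Section V-A and allow the anchors to depend on $N$.

**Theorem 4 (Anchor Requirements).** *Suppose that $\operatorname{rank}G=n$. Let $J=|\mathcal T|$, $H=\max\mathcal T$ and $N\ge3$. The following hold with constants $0<c<1<C$ that depend only on $A,G,W,X_0,\beta$.*

- *(a) For every $t\notin\mathcal T$, we have $\varepsilon_t^*\ge c^{t+1}/\log(JN)$. Hence $\varepsilon^*_{\rm tube}\ge c^{J+1}/\log(JN)$.*
- *(b) We have $\varepsilon^*_{\rm tube}\ge c\rho_0^H/(H+\log N)^2$.*
- *(c) If $\mathcal T=\{0,\dots,H\}$, then $\varepsilon^*_{\rm tube}\le C\big(\|A^H\|+r_n(N)+\sqrt{\log(H+2)/N}\big)$.*

Part (c) is the construction of [1], included for comparison. By (b), its term $\|A^H\|$ is optimal up to factors polynomial in $H$ and $\log N$. By (a), a tube of small radius $\varepsilon$ needs at least $c\log(1/\varepsilon)$ anchors, however they are placed, even with $\exp(\varepsilon^{-1/2})$ samples per anchor.

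## VI. Validity Check

The tubes above can be used in the planner of [1], after approximating their centers by discrete distributions and adding the approximation error to the radius. Suppose that a ball of radius $\varepsilon$ contains the distribution of $Z$, and let $O$ be an obstacle set. Testing against $(1-\operatorname{dist}(x,O)/r)_+$ bounds the worst-case collision probability over the ball by

$$\Pr[\operatorname{dist}(Z,O)\le r]+2\varepsilon/r.$$

For a linked target, the required sample size is therefore polynomial in the inverse clearance and the inverse probability margin. For other targets, no choice of ambiguity set or checker achieves this.

Call a checker *sound* if it accepts with probability at most $\beta$ under every admissible model with $\Pr[Z\in O]\ge1-p_{\rm safe}$.

**Theorem 5 (Limits of Validity Checking).** *In Problem 1, suppose that $Z$ is not linked. There is $c>0$ such that, for every large $N$, there exist a closed set $O$, a threshold $p_{\rm safe}\in(0,1)$ and an admissible $Q$ with*

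$$\Pr\nolimits_Q[\operatorname{dist}(Z,O)\le c/\log N]\le1-p_{\rm safe}-c,$$

*under which every sound checker accepts with probability at most $\beta+1/N$.*

The obstacle in the proof is a union of parallel slabs. We make no corresponding claim for a single convex obstacle.

## VII. Case Studies

### A. Two Anchors

Let $e_0=0$, $G=I$, $n=4$ and $\mathcal T=\{3,5\}$. The only positive times that are not walkable are 1, 2 and 4. The walk $0\to5\to2\to7$ corresponds to the identity

$$P_7*A^2_\#P_3=P_5*A^2_\#P_5.$$

By Theorem 3, order $\varepsilon^{-4}$ samples give radius $\varepsilon$ simultaneously at all times $t\ge5$. Time 4 lies between the anchors, yet it needs $\exp(\Theta(1/\varepsilon))$ samples.

### B. Paired States and Structured Uncertainty

If the data are pairs $(e_0,e_1)$, then $A^te_0$ and $A^k(e_1-Ae_0)$, for $k<t$, are patterns with one factor each. Every time is linked. This is the situation of methods based on disturbance samples [3], [5].

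In the 4-D benchmark of [1], the initial error affects only position and the disturbance affects only velocity. The initial support has empty interior in $\mathbb R^4$, so Theorem 2 does not apply. Theorem 1 does, with two planar sources. If the position block of $A$ is invertible, both sources are linear functions of $e_1$. A single full-state anchor at time 1 then links every time.

### C. Changing the Feedback Gain

Let $e_0=0$, $G=I$ and $\min\mathcal T\ge2$. Suppose that snapshots are collected under $A$, while the target evolves under another stable invertible matrix $A'$. A nonzero pattern requires both $\Phi$ and $\Phi A$ to be powers of $A'$ up to sign. Unless $\pm A$ is an integer power of $A'$, no time $t\ge1$ is linked.

## VIII. Conclusion

For linear models with independent sources on known full-dimensional compact sets, a finite test decides whether ambiguity sets can shrink polynomially. When the test fails, their worst-case radius is at least of order $1/\log N$. For snapshots of stable invertible systems with full-rank disturbances, the test identifies every predictable time. We leave open the exact polynomial exponent for general linked targets and the efficient computation of the fit.

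## Appendix

Translating a source translates each statistic by a known vector. We therefore assume that each $W_i$ contains a ball around the origin. Approximate minimizers are chosen from a countable weakly dense family of admissible tuples, which makes them measurable.

We use the *two-point bound*: if two admissible models give full data sets at total variation distance less than $1-2\beta$, then the distance between their targets is at most $2\varepsilon^*$. Indeed, any valid estimator succeeds for both models on some data set.

### A. Auxiliary Lemmas

**Lemma 2.** *Fix a dimension $d$ and $r,\gamma>0$. For every large $R$, there is a probability density $g$ on $\mathbb R^d$ whose characteristic function is nonnegative and vanishes for $|\omega|>\gamma R$. Its first moment is at most $C$, and its mass outside the ball of radius $r$ is at most $Ce^{-cR}$.*

*Proof.* Put $s=4\sqrt d/r$ and $\ell=\lfloor\gamma R/(2s\sqrt d)\rfloor\ge2$. Take independent coordinates with density proportional to $(\sin(sx)/(sx))^{2\ell}$. The characteristic function of one coordinate is a positive multiple of the $2\ell$-fold convolution of $\mathbf 1_{[-s,s]}$. This proves the spectral claims.

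The function $(\sin y/y)^{2\ell}$ is at least $2^{-2\ell}$ on $[-1,1]$. Its integral against $1+|y|$ over $|y|>4$ is at most $C4^{-2\ell}$. The remaining claims follow. ∎

**Lemma 3.** *If $P,P'$ are supported on a fixed ball in $\mathbb R^n$ and $R\ge1$, then*

$$\mathcal W(P,P')\le\frac CR+C\left(\int_{|\xi|\le R}\frac{|\varphi_P-\varphi_{P'}|^2}{1+|\xi|^2}\,d\xi\right)^{1/2}.$$

*Proof.* Take a 1-Lipschitz test function that vanishes at the origin. Multiply it by a fixed Lipschitz cutoff equal to one on the ball. The resulting function $f$ has Lipschitz constant and Sobolev $H^1$ norm at most $C$.

By Lemma 2 and rescaling, there is a probability density $\psi$ with first moment at most $C/R$ and characteristic function supported on $|\xi|\le R$. Then $\|f-f*\psi\|_\infty\le C/R$. Fourier inversion and Cauchy–Schwarz bound $|\int f*\psi\,d(P-P')|$ by the second term. Kantorovich duality completes the proof. ∎

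**Lemma 4.** *Let $P,P',\mu$ be probability distributions on the centered ball of radius $D$. Put $\Delta=\varphi_P-\varphi_{P'}$ and $\delta=\sup_{|\xi|\le R}|\Delta\varphi_\mu|$. For an absolute constant $\theta>0$,*

$$\sup_{|\xi|\le R}|\Delta(\xi)|\le2\delta^\theta e^{12DR}.$$

*Proof.* Fix a unit vector $e$. The functions $f(z)=\Delta(Rze)$ and $g(z)=\varphi_\mu(Rze)$ are entire. They satisfy $|f(z)|\le2e^{DR|z|}$, $|g(z)|\le e^{DR|z|}$ and $g(0)=1$. If $\delta=0$, then $f\equiv0$, so assume $\delta>0$.

The two-constants theorem [19], applied to the disk of radius 4 slit along $[-1,1]$, gives an absolute $\theta>0$ with the following property. A holomorphic function bounded by $M$ on the disk and by $\eta M$ on the slit, where $\eta\le1$, is bounded by $\eta^\theta M$ on $|z|\le2$. Hence $|fg|\le2\delta^\theta e^{8DR}$ there.

On $|z|=2$, the function $2DR-\log|g|$ is nonnegative. Its mean is at most $2DR$, because $\log|g|$ is subharmonic and vanishes at zero. The normalized Poisson kernel of this circle is at most 3 at points with $|z|\le1$. At those points, subharmonicity of $\log|f|$ gives

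$$\log|f(z)|\le\log(2\delta^\theta e^{8DR})+6DR-2DR.$$

The unit vector $e$ was arbitrary. ∎

**Lemma 5.** *Let $\mu$ range over all distributions on a ball in $\mathbb R^n$. Suppose that the data can be simulated from $M$ independent draws from $\mu$, and that the targets satisfy $\mathcal W(P_\mu,P_{\mu'})\ge c\,\mathcal W(\mu,\mu')$. Then the optimal radius is at least $c'M^{-1/\max\{n,2\}}$.*

*Proof.* Take two fixed points and two distributions on them, with first weights $1/2$ and $1/2+cM^{-1/2}$. The two-point bound gives $c'M^{-1/2}$.

Next let $\mu$ be uniform on $2M$ independent uniform points of the ball. Draw $M$ indices to generate the data. Form $\mu'$ by resampling all points whose indices were not drawn. The pairs $(\mu,\text{data})$ and $(\mu',\text{data})$ have the same distribution. A valid estimator thus succeeds for both targets with probability at least $1-2\beta$.

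At least $M$ points were resampled. Each lies within $\eta M^{-1/n}$ of $\operatorname{supp}\mu$ with probability at most $C\eta^n$. For small fixed $\eta$, Markov's inequality shows that at least half of them lie farther away, with probability greater than $2\beta$. On that event, $\mathcal W(\mu,\mu')\ge\eta M^{-1/n}/4$. The two events intersect, which gives the bound $c'M^{-1/n}$. ∎

### B. The Dichotomy

*Proof of Lemma 1.* Let $\delta$ be the maximum of $|\chi_\pi(a)-\chi_\pi(b)|$ over $\Pi$. By symmetry, we may assume that $y=|\chi_*(a)|\ge|\chi_*(b)|$ and $y>0$. Since $u_\pi\le\kappa u_*$, we have $|\chi_\pi(a)|\ge y^\kappa$.

If $\delta>y^\kappa/2$, the left side is at most $2y\le2(2\delta)^{1/\kappa}$.

Otherwise, put $\eta=\delta/y^\kappa\le1/2$ and $z_\pi=\chi_\pi(b)/\chi_\pi(a)$. Then $|z_\pi-1|\le\eta$. Every factor occurs in some pattern by (4), so every $b_f$ is nonzero. Write $u_*=\sum\alpha_\pi u_\pi$ and $v_*=\sum k_\pi v_\pi$, with $\alpha_\pi\in\mathbb R$ and $k_\pi\in\mathbb Z$. Comparing moduli and phases gives

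$$\frac{\chi_*(b)}{\chi_*(a)}=\prod_\pi|z_\pi|^{\alpha_\pi}\left(\frac{z_\pi}{|z_\pi|}\right)^{k_\pi}.$$

The right side is Lipschitz on the set where all $|z_\pi-1|\le1/2$. Hence $|\chi_*(a)-\chi_*(b)|\le Cy\eta\le Cy\eta^{1/\kappa}=C\delta^{1/\kappa}$. ∎

*Proof of Proposition 1.* An empirical characteristic function has variance at most $1/N$ at each frequency. By Markov's inequality, $D(Q)\le|\Pi|I_R/(\beta N)$ with probability at least $1-\beta$. On this event, the function $\delta=\max_\pi|\varphi_\pi^Q-\varphi_\pi^{Q'}|$ satisfies $\int\delta^2h\le CI_R/N$. Lemma 1 and Hölder's inequality give

$$\int|\varphi_Z^Q-\varphi_Z^{Q'}|^2h\le CI_R^{1-1/\kappa}\left(\int\delta^2h\right)^{1/\kappa}\le CI_RN^{-1/\kappa}.$$

By Lemma 3, the Wasserstein error is at most $C/R+CI_R^{1/2}N^{-1/(2\kappa)}$. The integral $I_R$ is at most $C$ for $n=1$, at most $C\log(1+R^2)$ for $n=2$, and at most $CR^{n-2}$ for $n\ge3$. Substituting $R$ proves the bound. With a union of pattern families, the same event serves every target. ∎

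*Proof of Proposition 2.* **Choice of frequency.** An *assignment* $\sigma$ for $Y_j=\sum_kL_kz_k$ selects, for each $k$, a matrix

$$M_k\in\{0\}\cup\{\pm T_f:i_f=i(k)\}.$$

It has counts and a monomial $\chi_\sigma$, defined as for patterns. Consider the subspace

$$V_\sigma=\{\xi\in\mathbb R^n:\text{some }\eta\text{ satisfies }L_k^\top\eta=M_k^\top\xi\text{ for all }k\}.$$

If $V_\sigma=\mathbb R^n$, we can choose $\eta=\Phi^\top\xi$ linearly in $\xi$. Then $\Phi L_k=M_k$, so $\sigma$ comes from a pattern.

Choose $\xi$ outside all proper subspaces $V_\sigma$. Also require that, for each source $i$, the vectors $0$ and $\pm T_f^\top\xi$ with $i_f=i$ be distinct. Only finitely many proper subspaces are excluded. Choose $\gamma>0$ smaller than all distances between these vectors, and so small that

$$\max_k|L_k^\top\eta-M_k^\top\xi|>\gamma\quad\text{for all }\eta,\text{ whenever }V_\sigma\ne\mathbb R^n.\tag{5}$$

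This is possible because a point outside a subspace has positive distance from it.

**The sources.** Let $g_i$ be given by Lemma 2, with this $\gamma$ and a ball contained in $W_i$. For $a\in\mathbb C^F$ with $|a_f|\le1/(2F)$, define

$$q_i^a(x)=g_i(x)\Big(1+2\operatorname{Re}\sum_{f:i_f=i}a_fe^{-\mathrm iR\langle T_f^\top\xi,x\rangle}\Big).$$

Then $0\le q_i^a\le2g_i$, and the Fourier transform of $q_i^a$ is

$$\varphi_{g_i}(\omega)+\sum_{f:i_f=i}\Big[a_f\varphi_{g_i}(\omega-RT_f^\top\xi)+\overline{a_f}\,\varphi_{g_i}(\omega+RT_f^\top\xi)\Big].$$

It equals $1$ at zero and $a_f$ at $RT_f^\top\xi$. Thus the $q_i^a$ are probability densities, Property 3 holds, and $\varphi_Z(R\xi)=\chi_*(a)$.

Expanding the product for $Y_j$ gives

$$\varphi_{Y_j}(\eta)=\sum_\sigma\chi_\sigma(a)\prod_k\varphi_{g_{i(k)}}\big(L_k^\top\eta-RM_k^\top\xi\big).$$

By (5), only assignments that come from patterns contribute. The data distributions therefore depend on $a$ only through the numbers $\chi_\pi(a)$.

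**The two models.** Set $a_f=\alpha>0$ and $b_f=\alpha e^{s_f+\mathrm i\vartheta_f}$, with $s,\vartheta\in\mathbb R^F$. Then

$$\chi_\pi(b)/\chi_\pi(a)=e^{\langle u_\pi,s\rangle+\mathrm i\langle v_\pi,\vartheta\rangle},$$

and likewise for $\chi_*$. One of the conditions in (4) fails for the family of all patterns.

If the first fails, take $\vartheta=0$ and choose $s$ orthogonal to every $u_\pi$ but not to $u_*$. If the second fails, take $s=0$. Characters separate the points of $\mathbb Z^F/\operatorname{span}_{\mathbb Z}\{v_\pi\}$. Hence some $\vartheta$ satisfies $e^{\mathrm i\langle v_\pi,\vartheta\rangle}=1$ for all $\pi$ and $e^{\mathrm i\langle v_*,\vartheta\rangle}\ne1$.

In either case, take $\alpha$ small enough that all entries have modulus at most $1/(2F)$. The vectors $a,b$ do not depend on $R$, and they give Properties 1 and 2. ∎

*Proof of Theorem 1.* Proposition 1 proves the stated radius and the implication $1\Rightarrow2$. The implication $2\Rightarrow3$ is immediate. Lemma 1, applied at each frequency, gives $1\Rightarrow4$. Proposition 2 gives $4\Rightarrow1$.

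It remains to prove $3\Rightarrow1$. Suppose that $Z$ is not linked, and condition each source in Proposition 2 on its set $W_i$. Every statistic changes by at most $Ce^{-cR}$ in total variation. Take $R=C_1\log N$ with $C_1$ large. We obtain admissible models such that

$$\mathrm{TV}(\text{data under }Q,\text{ data under }Q')\le1/N,\qquad|\varphi_Z^Q(R\xi)-\varphi_Z^{Q'}(R\xi)|\ge c_0/2.\tag{6}$$

By (1) and the two-point bound, $\varepsilon^*(N)\ge c/\log N$ for all large $N$. ∎

### C. Snapshots

We will use the following consequence of Assumption 1:

$$\text{the matrices }0\text{ and }\pm A^kG,\ k\in\mathbb Z,\text{ are all distinct.}\tag{7}$$

Indeed, a coincidence would give $G=0$, or $A^kG=\pm G$ for some $k\ge1$. The latter also forces $G=0$, because $A^k\to0$. Stability further implies that all $P_t$ and $\nu_t$ are supported on one fixed ball.

*Proof of Theorem 2.* (a) The target is itself a pattern, which gives the upper bound. For the lower bound, set the disturbance to zero and apply Lemma 5 to $P_t=A^t_\#P_0$.

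(b) The factors are $A^t$ for the initial source and $A^kG$, $0\le k<t$, for the disturbance. A nonzero pattern $\Phi e_\tau$ must have $\Phi=\pm A^{t-\tau}$. Its disturbance terms are then $\pm A^kG$ with $t-\tau\le k<t$. By (7) and $t\notin\mathcal T$, this forces $\tau<t$.

For $t=0$, there is no nonzero pattern. For $t\ge1$, no pattern contains the disturbance factor $G$. In both cases, the first condition in (4) fails, and Theorem 1 applies.

(c) Consider the largest difference between the true and empirical characteristic functions over $\tau\in\mathcal T$ and $|\xi|\le\log N$. These functions are uniformly Lipschitz. Hoeffding's inequality on a grid of mesh $N^{-1/4}$ bounds the difference by $CN^{-1/4}$, with probability at least $1-\beta$. Choose an admissible model that minimizes this discrepancy up to $1/N$, and denote its distributions by primes.

On the event above, write $\mu\approx\mu'$ if

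$$\sup_{|\xi|\le c\log N}|\varphi_\mu-\varphi_{\mu'}|\le CN^{-c}$$

for some constants $c,C$. Then $P_\tau\approx P_\tau'$ at every anchor. The relation is preserved by convolution and by fixed linear maps. For distributions on a fixed ball, it also permits cancellation:

$$\mu*\lambda\approx\mu'*\lambda'\ \text{ and }\ \lambda\approx\lambda'\quad\Longrightarrow\quad\mu\approx\mu'.\tag{8}$$

To see this, note that the hypotheses bound $|(\varphi_\mu-\varphi_{\mu'})\varphi_\lambda|$ by $CN^{-c}$. Apply Lemma 4 with $R=c'\log N$, where $c'\le c$ and $12Dc'\le\theta c/2$.

Take anchors $\tau$ and $\tau+s$ with $s\ge1$. By (3) and (8), $\nu_s\approx\nu_s'$. The stationary distribution $\nu_\infty$ is the convolution of $A^{js}_\#\nu_s$ over $j\ge0$. For $|\xi|\le c'\log N$ and small $c'$, it follows that

$$|\varphi_{\nu_\infty}(\xi)-\varphi_{\nu_\infty'}(\xi)|\le C\sum_{j\ge0}\min\{N^{-c},\|A^{js}\|\,|\xi|\}\le CN^{-c}\log N.$$

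Hence $\nu_\infty\approx\nu_\infty'$. Since $\nu_\infty=\nu_1*A_\#\nu_\infty$, cancellation gives $\nu_1\approx\nu_1'$. The same summation gives $\nu_t\approx\nu_t'$ uniformly in $t$.

Cancelling $\nu_\tau$ in $P_\tau=\nu_\tau*A^\tau_\#P_0$, and inverting $A^\tau$, gives $P_0\approx P_0'$. Thus $P_t\approx P_t'$ uniformly in $t$. Lemma 3 with $R=c\log N$ completes the proof. ∎

*Proof of Theorem 3.* By (7), the factors of $e_t$ are $A^kG$ for $0\le k<t$, and $u_*=v_*=\mathbf 1_{[0,t)}$. For $\tau\in\mathcal T$ and $0\le j\le t-\tau$, the statistic $A^je_\tau$ is a pattern with $u=v=\mathbf 1_{[j,j+\tau)}$. We call it a *window*.

A walk from $0$ to $t$ expresses $\mathbf 1_{[0,t)}$ as a signed sum of windows. Walkable times are therefore linked with multiplicity one.

If $t$ is not walkable, let $y$ be the indicator of the vertices in $\{0,\dots,t\}$ that the walk can reach from $0$. The vector $(y_{k+1}-y_k)_{k<t}$ is orthogonal to every window, but its entries sum to $-1$. Consequently, $t$ is not linked whenever the only nonzero patterns are windows and their negatives.

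(a) Fix $\tau\in\mathcal T$. In each residue class modulo $\tau$ that meets $\mathcal L(\mathcal T)$, take the smallest walkable time $t_0$. Apply Proposition 1 to these finitely many times and to $\tau$. Every walkable time has the form $t=t_0+k\tau$ with $k\ge0$. By (3),

$$\mathcal W(P_t,P_t')\le\sum_{j<k}\|A^{j\tau}\|\,\mathcal W(P_\tau,P_\tau')+\|A^{k\tau}\|\,\mathcal W(P_{t_0},P_{t_0}')\le Cr_n(N).$$

The bound on the whole tube follows from the proof of Theorem 2(c), since time zero is a free anchor.

(b) Suppose that $G$ has rank $n$. If $\Phi G=0$, then $\Phi=0$. If $\Phi G=\pm A^jG$, then $\Phi=\pm A^j$. By (7), every nonzero pattern is a window up to sign. Theorem 1 gives the logarithmic lower bound.

For the polynomial lower bound, a right inverse of $G$ reduces the problem to $G=I$ on a small ball. Consider the disturbance distributions $(1-p)\delta_0+p\mu$ and $(1-p)\delta_0+p\mu'$. Put $\Delta=\mu-\mu'$, and let $\|\cdot\|_{\mathcal W}$ be the norm dual to 1-Lipschitz functions. Telescoping gives

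$$P_t-P_t'=p\sum_{k<t}(A^k_\#\Delta)*\lambda_k,$$

where each $\lambda_k$ is a probability distribution with $\lambda_k\ge(1-p)^{t-1}\delta_0$. With $\Sigma=\sum_{k<t}A^k_\#\Delta$, we obtain

$$\mathcal W(P_t,P_t')\ge p(1-p)^{t-1}\|\Sigma\|_{\mathcal W}-Ctp^2\|\Delta\|_{\mathcal W}.$$

The identity $\Delta=\sum_{j\ge0}A^{jt}_\#(\Sigma-A_\#\Sigma)$ gives $\|\Delta\|_{\mathcal W}\le C\|\Sigma\|_{\mathcal W}$. For small fixed $p$, it follows that $\mathcal W(P_t,P_t')\ge c\,\mathcal W(\mu,\mu')$. Apply Lemma 5 with $M=N\sum_{\tau\in\mathcal T}\tau$.

(c) Let $\mathcal C_\tau=[G,AG,\dots,A^{\tau-1}G]$. Suppose first that $d\tau\le n$ for some anchor. Then $\mathcal C_\tau$ has full column rank when $G$ is the inclusion of the first $d$ coordinates and $A$ shifts coordinates by $d$. It therefore has full column rank for almost every $(A,G)$. A linear function of $e_\tau$ is then distributed as $e_1$, and (a) applies with the anchor set $\{1\}$.

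Now suppose that $d\tau>n$. An assignment for $e_\tau$ has the form $M_k=s_k(A)G$, where each $s_k(x)$ is zero or a signed monomial. We claim that, for almost every $(A,G)$, it comes from a pattern only if

$$s_k(x)=x^ks_0(x)\quad\text{for all }k<\tau.\tag{9}$$

First take a scalar-input system of dimension $1\le\ell<\tau$ in controllable companion form. Let its characteristic polynomial be $\sum_{i=0}^\ell c_ix^i$, where $c_\ell=1$ and $c_0,\dots,c_{\ell-1}$ are algebraically independent over $\mathbb Q$. If $\Phi A^kG=s_k(A)G$ for all $k<\tau$, this polynomial divides $\sum_ic_is_{k+i}(x)$ whenever $k+\ell<\tau$. Evaluating at a root $z$ and eliminating $c_0$ gives

$$\sum_{i=1}^\ell c_i\big(s_{k+i}(z)-z^is_k(z)\big)=0.$$

The numbers $z,c_1,\dots,c_{\ell-1}$ are algebraically independent, because $c_0$ is a polynomial in them. Thus $s_{k+i}=x^is_k$ for $1\le i\le\ell$, which proves (9) for this system.

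For general $d$, take a direct sum of $d$ controllable scalar-input systems. Let the first be the system just considered, with $\ell=\min\{n,\tau-1\}$. Give the others dimensions between $0$ and $\tau$, summing to $n-\ell$. This is possible because $n<d\tau$. The resulting $\mathcal C_\tau$ has rank $n$.

If an assignment violates (9), no $\Phi$ satisfies $\Phi\mathcal C_\tau=[M_0,\dots,M_{\tau-1}]$ for this system, as restriction to the first block shows. The matrix obtained by stacking $\mathcal C_\tau$ on $[M_0,\dots,M_{\tau-1}]$ therefore has a nonzero minor of order $n+1$. That minor is a nonzero polynomial in $(A,G)$, and it vanishes whenever the assignment comes from a pattern. There are countably many assignments, so the claim follows.

If $d\min\mathcal T>n$, the claim applies to every anchor. All nonzero patterns are then windows up to sign, and Theorem 1 completes the proof. ∎

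*Proof of Proposition 3.* On $\{0,\dots,p+q-1\}$, addition of $p$ modulo $p+q$ is a single cycle. Each of its steps is $+p$ or $-q$. Every larger integer can be brought into this set by steps $-p$. ∎

*Proof of Theorem 4.* For the lower bounds, we may again take $G=I$. Choose a norm $|\cdot|_*$ and $\rho<1$ such that $|A^\top\omega|_*\le\rho|\omega|_*$. Let $\Lambda$ be the corresponding operator norm of $(A^\top)^{-1}$. Distances between frequencies are measured in this norm. Fix $\gamma>0$ sufficiently small in terms of $\rho$ and $\Lambda$. Take $g$ from Lemma 2, with $\varphi_g$ supported on $|\omega|_*\le\gamma R$ and with a ball contained in $W\cap X_0$.

Writing $\eta_k=(A^\top)^k\eta$, a disturbance distribution $q$ gives

$$\varphi_{P_s}(\eta)=\varphi_{P_0}(\eta_s)\prod_{k<s}\varphi_q(\eta_k).\tag{10}$$

(a) **Models that differ at one time only.** Let $t\ge1$. Choose $|\zeta|_*=R$ and put $\omega_k=(A^\top)^{k-t}\zeta$ for $k\in\mathbb Z$. Fix an integer $M$ with $\rho^M/(1-\rho^M)\le\gamma$, and form the average of Riesz products

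$$b(x)=\frac1M\sum_{j=0}^{M-1}\ \prod_{\substack{1\le k<t\\k\equiv j\ (\mathrm{mod}\ M)}}\big(1+\cos\langle\omega_k,x\rangle\big).$$

Then $0\le b\le2^t$, and $b$ has nonnegative Fourier coefficients. Every nonempty signed sum of frequencies in one product lies within $\gamma|\omega_k|_*$ of $\pm\omega_k$, where $k$ is its smallest index. In particular, the constant coefficient is one. The coefficient at $\omega_k$ is at least $1/(2M)$ for $1\le k<t$.

Use the initial density $g(1+\cos\langle\omega_t,x\rangle)$ and the two disturbance densities

$$q^\pm=\tfrac12\,g\,\big(b+1\pm\cos\langle\omega_0,x\rangle\big).$$

The functions $\varphi_{q^\pm}$ agree except within $\gamma R$ of $\pm\omega_0$. Both vanish when

$$\gamma R<|\omega|_*<\big((1-\gamma)/\rho-\gamma\big)R\qquad\text{or}\qquad|\omega|_*>|\omega_0|_*+\gamma R.$$

For small $\gamma$, they therefore vanish within $\gamma R$ of $\pm\omega_t$ and within $\Lambda\gamma R$ of $\pm\omega_{-1}$. Also, $\varphi_{P_0}$ vanishes within $\gamma R$ of $\pm\omega_s$ for every $s<t$.

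Let $s\ne t$. The two products in (10) can differ only if some $\eta_i$, with $i<s$, lies within $\gamma R$ of $\pm\omega_0$. In that case, both products contain a zero factor:

- If $i\ge1$, the factor at $\eta_{i-1}$ vanishes.
- If $i=0$ and $s>t$, the factor at $\eta_t$ vanishes.
- If $i=0$ and $s<t$, the factor $\varphi_{P_0}(\eta_s)$ vanishes.

Hence $P_s^+=P_s^-$ for every $s\ne t$.

At time $t$ and frequency $\omega_0$, the factors with $k=0$ differ by $1/2$. The initial factor is $1/2$. The other factors agree and are at least $1/(4M)$, because $\varphi_g\ge0$. Therefore

$$|\varphi_{P_t^+}(\omega_0)-\varphi_{P_t^-}(\omega_0)|\ge(4M)^{-t},\qquad|\omega_0|\le C^{t+1}R.\tag{11}$$

For $t=0$, use the initial densities $g(1\pm\cos\langle\zeta,x\rangle)$ and the disturbance density $g$. If $s\ge1$ and $\eta_s$ is within $\gamma R$ of $\pm\zeta$, then $\varphi_g(\eta_{s-1})=0$. Again, the models differ only at time $t$, and (11) holds with $\omega_0=\zeta$.

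**Truncation.** Condition the sources on their permitted supports, and denote the resulting state distributions by $\widetilde P_s^\pm$. We claim that

$$\sup_{s\ge0}\mathrm{TV}(\widetilde P_s^\pm,P_s^\pm)\le C^{t+1}Re^{-cR}.\tag{12}$$

Each source changes by at most $C2^te^{-cR}$. This proves the bound for $s\le\ell:=\lceil R\rceil$.

For $s>\ell$, write $\widetilde P_s=\widetilde\nu_\ell*A^\ell_\#\widetilde P_{s-\ell}$. Replacing $\widetilde\nu_\ell$ by $\nu_\ell$ costs at most $C\ell2^te^{-cR}$. All the state distributions have first moment at most $C2^t$, so

$$\mathcal W\big(A^\ell_\#\widetilde P_{s-\ell},A^\ell_\#P_{s-\ell}\big)\le C2^t\rho^\ell.$$

The untruncated disturbance density $q$ has bandwidth at most $C^{t+1}R$. Bernstein's inequality for band-limited functions gives $\|\nabla q\|_1\le C^{t+1}R$. Convolution with $q$, which is a factor of $\nu_\ell$, thus converts the last bound into a total variation bound at this cost. This proves (12).

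Take $R=C_1(t+\log(JN))$ with $C_1$ large. By (12), the full data sets are at total variation distance less than $1-2\beta$, and at least half of the gap in (11) remains. By (1) and the two-point bound,

$$\varepsilon_t^*\ge\frac{c^{t+1}}{t+\log(JN)}\ge\frac{(c/2)^{t+1}}{\log(JN)}.$$

Some $t\le J$ is not an anchor, which gives the bound on the tube.

(b) Choose $|\zeta|_*=R$ in a real invariant line or plane of $A^\top$ associated with an eigenvalue of modulus $\rho_0$. Put $\omega_k=(A^\top)^{k-H}\zeta$. Then $|\omega_0|\le CR\rho_0^{-H}$, and $|\omega_k|_*\ge R$ for $k\le H$. Since $g$ has bounded first moment, we can fix $C_2>0$ such that $t=H+\lceil C_2\log R\rceil$ satisfies $\varphi_g(\omega_t)\ge1/2$.

Let $p=1/(2t)$. Use the initial density $g$ and the disturbance distributions

$$q^\pm=(1-p)\delta_0+p\,g\,\big(1\pm\cos\langle\omega_0,x\rangle\big).$$

Let $s\le H$. If some $\eta_i$ with $i<s$ is within $\gamma R$ of $\pm\omega_0$, then $|\eta_s|_*\ge(1-\gamma)R$, so $\varphi_g(\eta_s)=0$. By (10), the models agree at every anchor.

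At time $t$ and frequency $\omega_0$, their characteristic functions differ by at least $p(1-p)^{t-1}/2\ge p/4$. Conditioning the sources changes the state distributions up to time $t$ by at most $C(t+1)e^{-cR}$. Take $R=C_1(H+\log N)$ with $C_1$ large. Since $J\le H+1$ and $t\le CR$, the two-point bound and (1) give

$$\varepsilon_t^*\ge cp/|\omega_0|\ge c\rho_0^H/R^2.$$

(c) By Lemma 3, the empirical distribution at each anchor has expected error at most $Cr_n(N)$. McDiarmid's inequality and a union bound add $C\sqrt{\log(H+2)/N}$ to cover all anchors simultaneously. For $t>H$, reuse the center at time $H$. By (3),

$$\mathcal W(P_t,P_H)\le\|A^H\|\,\mathcal W(P_{t-H},P_0)\le C\|A^H\|.\qquad∎$$

### D. Validity Checking

*Proof of Theorem 5.* Take the models in (6), and put $\eta=c_0/8$. There is a phase $\vartheta$ such that $f(x)=\cos(R\langle\xi,x\rangle+\vartheta)$ satisfies

$$\mathbb E_{Q'}f(Z)-\mathbb E_Qf(Z)\ge4\eta.$$

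Integrating tail probabilities gives

$$\int_{-1}^1\Big(\Pr\nolimits_{Q'}[f(Z)\ge s+\eta]-\Pr\nolimits_Q[f(Z)\ge s]\Big)\,ds\ge3\eta.$$

Choose $s$ at which the integrand is at least $\eta$, and set

$$O=\{f\ge s+\eta\},\qquad1-p_{\rm safe}=\Pr\nolimits_Q[f(Z)\ge s]+\eta/2.$$

Then $p_{\rm safe}\in(0,1)$. Every point within $\eta/(R|\xi|)$ of $O$ satisfies $f\ge s$, which gives the stated margins under $Q$. The model $Q'$ violates the chance constraint, so a sound checker accepts under $Q'$ with probability at most $\beta$. By (6), it accepts under $Q$ with probability at most $\beta+1/N$. ∎
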